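\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\WW}{\mathcal{W}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Fn}{\boldsymbol{F}_n}
\newcommand{\Fw}{\boldsymbol{F}_w}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\out}{\overline{\ast}}
\newcommand{\ra}{\rightarrow}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\PUCp}{PUC$^{+}$}
\newcommand{\ND}{\mathrm{ND}_{\CC}}

\title{PUC-Logic with Named Neighbourhoods:\\ Natural Deduction and Exact Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
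\maketitle

\begin{abstract}
We study the full language of PUC-Logic, with its variables for worlds and neighbourhoods, and an extension that also quantifies over the worlds outside a neighbourhood. We treat every combination of Lewis's ten conditions, reading the Limit Assumption and Stalnaker's Assumption as conditions on all sets of worlds. For each combination we give a sound and strongly normalizing natural deduction system. It is complete for finite sets of premises, and for arbitrary sets when neither of those two assumptions is imposed. In both languages, satisfiability and finite satisfiability are NP-complete if local or global absoluteness is imposed, and EXPTIME-complete otherwise. One neighbourhood variable suffices for hardness. These results extend the theorems of Fernandes, Haeusler and Pereira, and correct their statements on soundness and complexity.
\end{abstract}

\section{Counterfactuals and names}

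\begin{itemize}
\item If the train had been cancelled, Clara would have stayed at home.
\item If the train had been cancelled, the scenarios worth considering would have been exactly those worth considering now.
\end{itemize}

The first sentence is an ordinary counterfactual, which Lewis \cite{Lewis} evaluates by inspecting the neighbourhoods of the actual world. The second asks for more. One neighbourhood has to be held fixed while the world of evaluation changes, and then recognized from the new world. Lewis's operators do not refer to particular neighbourhoods. The PUC-Logic of Fernandes, Haeusler and Pereira \cite{PUC} does, because it has variables for neighbourhoods and for worlds.

Theorems 1--5 of \cite{PUC} state that a natural deduction system for this logic is sound, complete and normalizing, that the logic is decidable, and that satisfiability is NP-complete. The completeness proof is confined to \emph{sentences}, the formulas without variables, and it imposes none of Lewis's conditions. Rules for four of the conditions are suggested without proof. Two of the statements also need correction. The printed rules derive an invalid inference (Section~\ref{sec:puc}), and the NP bound would imply NP $=$ PSPACE by the results of Friedman and Halpern \cite{FH}.

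Here we treat the whole language, which we call PUC, and a larger language \PUCp. For every set $\CC$ of the ten conditions defined in Section~\ref{sec:lewis}, we give a natural deduction system for \PUCp{} that is sound (Theorem~\ref{thm:sound}) and strongly normalizing (Theorem~\ref{thm:norm}). It is complete (Theorem~\ref{thm:complete}), where the set of premises must be finite if the Limit Assumption or Stalnaker's Assumption is imposed. Satisfiability is complete for the classes in the following table, and so is satisfiability in finite models (Theorems~\ref{thm:main} and~\ref{thm:frag}).

\begin{center}
\begin{tabular}{l|ccc}
 & absolute & uniform, not absolute & not uniform\\ \hline
PUC and \PUCp & NP & EXPTIME & EXPTIME\\
PUC without neighbourhood variables & NP & EXPTIME & PSPACE
\end{tabular}
\end{center}

The first row is the main result. The second shows that the classification of \cite{FH} persists in the presence of world variables and Stalnaker's Assumption.

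Two things make the first row difficult. A named neighbourhood must be the very same set at all the worlds that recognize it, so models cannot be unravelled into trees. Moreover, some formulas have only infinite uniform models. We show that, once polynomially many worlds have been given names, all the others can be multiplied freely, because each new copy finds a harmless place in every system of neighbourhoods (Lemma~\ref{lem:insert}).

\section{Lewis's conditions}\label{sec:lewis}

A \emph{nesting function} on a non-empty set $\WW$ gives each $w\in\WW$ a family $\$(w)$ of non-empty subsets of $\WW$, totally ordered by inclusion. These subsets are the \emph{neighbourhoods} of $w$, and $E(w)=\bigcup\$(w)$ is its \emph{field}. As in \cite{PUC}, the family may be empty and need not be closed under unions or intersections. The conditions below are required for all $w,v\in\WW$ and all $X\subseteq\WW$.

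\begin{itemize}\itemsep0pt
\item Normality ($\cn N$): $\$(w)\neq\emptyset$.
\item Total reflexivity ($\cn T$): $w\in E(w)$.
\item Weak centering ($\cn W$): $\$(w)\ne\emptyset$ and $w$ belongs to all its neighbourhoods.
\item Centering ($\cn C$): $\{w\}\in\$(w)$.
\item Limit Assumption ($\cn L$): if $X$ meets $E(w)$, there is a least member of $\$(w)$ that meets $X$.
\item Stalnaker's Assumption ($\cn S$): if $X$ meets $E(w)$, some member of $\$(w)$ meets $X$ in exactly one world.
\item Uniformity ($\cn U$): $E(w)=E(v)$. Local uniformity ($\cn U^-$) asks this only for $v\in E(w)$.
\item Absoluteness ($\cn A$): $\$(w)=\$(v)$. Local absoluteness ($\cn A^-$) asks this only for $v\in E(w)$.
\end{itemize}

In \cite{PUC}, following Lewis, the set $X$ in $\cn L$ and $\cn S$ is the extension of a formula. We let it be arbitrary, so that each condition is a property of $\$$ alone, independent of the language and of the values of the variables.

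We have $\cn C\Rightarrow\cn W\Rightarrow\cn T\Rightarrow\cn N$, $\cn A\Rightarrow\cn A^-\Rightarrow\cn U^-$ and $\cn A\Rightarrow\cn U\Rightarrow\cn U^-$. Also $\cn S\Rightarrow\cn L$: given neighbourhoods $S_1\supsetneq S_2\supsetneq\cdots$ of $w$, a set with one point from each $S_i\setminus S_{i+1}$ would violate $\cn S$.

Throughout, $\CC$ is a set of conditions closed under these implications. We call it \emph{uniform} if $\cn U^-\in\CC$ and \emph{absolute} if $\cn A^-\in\CC$.

One construction will serve in several examples. For each world $w$ of a finite set, list all the worlds starting with $w$, and let $\$(w)$ consist of the non-empty initial segments of the list. Such a \emph{list structure} satisfies the eight conditions other than $\cn A^-$ and $\cn A$.

\section{Proximity with named neighbourhoods}\label{sec:puc}

\begin{definition}
Let $p$ range over proposition symbols, $u$ over world variables and $N$ over neighbourhood variables, with countably many of each. The formulas $\alpha\in\Fn$ and $\beta\in\Fw$ of \PUCp{} are given by
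\begin{align*}
\alpha&::= p\mid u\mid N\mid \$N\mid\bot\mid\alpha\ra\alpha\mid\beta^{\circledast}\mid\beta^{N},\\
\beta&::= \up N\mid\dn N\mid\bot\mid\beta\ra\beta\mid\alpha^{\ast}\mid\alpha^{\out}\mid\alpha^{u}.
\end{align*}
The \emph{atoms} are $p$, $u$, $N$ and $\$N$. The language PUC of \cite{PUC} omits the label $\out$ and the atoms $u$, $N$, $\$N$. A \emph{sentence} is a PUC formula without variables.
\end{definition}

We put $\neg\alpha=\alpha\ra\bot$ and $\top=\neg\bot$, and define $\wedge$ and $\vee$ as usual, in both sorts. The existential labels are $\alpha^\bullet=\neg((\neg\alpha)^\ast)$ and $\beta^\circledcirc=\neg((\neg\beta)^\circledast)$. We write $\alpha^{\ast,\circledast}$ for $(\alpha^\ast)^\circledast$, and similarly for other labels.

\begin{definition}
A \emph{model} $\langle\WW,\$,\VV,\sigma\rangle$ has a nesting function $\$$, a valuation $\VV$, and an assignment $\sigma$ of worlds to world variables and of non-empty sets of worlds to neighbourhood variables. It is a \emph{$\CC$-model} if $\$$ satisfies $\CC$. Formulas of $\Fn$ are evaluated at a world $w$, and those of $\Fw$ at a world $w$ and a non-empty $S\subseteq\WW$. The connectives are classical, and
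\[
\begin{array}{lcl}
w\models p &\text{iff}& w\in\VV(p),\\
w\models u &\text{iff}& w=\sigma(u),\\
w\models N &\text{iff}& w\in\sigma(N),\\
w\models \$N &\text{iff}& \sigma(N)\in\$(w),\\
w\models\beta^\circledast &\text{iff}& w,S\models\beta\text{ for all }S\in\$(w),\\
w\models\beta^N &\text{iff}& w,\sigma(N)\models\beta,\\
w,S\models\up N &\text{iff}& \sigma(N)\in\$(w)\text{ and }\sigma(N)\subseteq S,\\
w,S\models\dn N &\text{iff}& \sigma(N)\in\$(w)\text{ and }S\subseteq\sigma(N),\\
w,S\models\alpha^\ast &\text{iff}& v\models\alpha\text{ for all }v\in S,\\
w,S\models\alpha^{\out} &\text{iff}& v\models\alpha\text{ for all }v\in\WW\setminus S,\\
w,S\models\alpha^u &\text{iff}& \sigma(u)\in S\text{ and }\sigma(u)\models\alpha.
\end{array}
\]
For $\Gamma\cup\{\varphi\}\subseteq\Fn$ we write $\Gamma\models_\CC\varphi$ if, in every $\CC$-model, each world satisfying $\Gamma$ satisfies $\varphi$. Satisfiability always refers to formulas of $\Fn$.
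\end{definition}

The clause for $\beta^N$ is the one printed in \cite{PUC}. Some proofs there also require $\sigma(N)\in\$(w)$. That reading is expressed by $(\dn N\wedge\beta)^N$, so our upper bounds cover it. Our hardness proofs work unchanged for either reading.

We cannot keep the rules of \cite{PUC}, because they allow $\ra$-introduction in a quantified context. In the numbering of that paper, assume $p^\bullet$ in the context $\circledast$. Rule 14 gives $p^{\bullet,\circledast}$. With the premise $p^{\bullet,\circledast}\ra q^{\bullet,\circledast}$, rules 12 and 13 give $q^\bullet$ in the context $\circledast$. Rules 11 and 14 then establish
\[
p^{\bullet,\circledast}\ra q^{\bullet,\circledast}\ \vdash\ (p^\bullet\ra q^\bullet)^\circledast .
\]
Now let $\$(a)=\{\{a\},\{a,b\}\}$, with $p$ true only at $b$ and $q$ true nowhere. At $a$ the premise is true and the conclusion is false. Our contexts will therefore contain variables only.

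\begin{definition}
A \emph{judgement} is $u:\alpha$ with $\alpha\in\Fn$, or $(u,N):\beta$ with $\beta\in\Fw$. It is true in a model if $\sigma(u)\models\alpha$, respectively $\sigma(u),\sigma(N)\models\beta$. All judgements with formula $\bot$ are identified and written $\bot$. A judgement is \emph{atomic} if its formula is an atom, and \emph{compound} if it is neither atomic nor $\bot$. For $J\ne\bot$, we obtain $\neg J$ by negating the formula of $J$.
\end{definition}

\begin{figure}[t]
\[
\begin{array}{l@{\qquad}l}
\text{Compound judgement}&\text{Clauses}\\ \hline
\Delta:\psi\ra\psi' & \Delta:\psi\Rightarrow\Delta:\psi'\\
u:\beta^\circledast & \forall M\,(u:\$M\Rightarrow(u,M):\beta)\\
u:\beta^N & (u,N):\beta\\
(u,N):\alpha^\ast & \forall v\,(v:N\Rightarrow v:\alpha)\\
(u,N):\alpha^{\out} & \forall v\,(v:\neg N\Rightarrow v:\alpha)\\
(u,N):\alpha^v & v:N\quad\text{and}\quad v:\alpha\\
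(u,N):\up M & u:\$M\quad\text{and}\quad\forall v\,(v:M\Rightarrow v:N)\\
(u,N):\dn M & u:\$M\quad\text{and}\quad\forall v\,(v:N\Rightarrow v:M)
\end{array}
\]
\[
\begin{array}{lrcl}
\multicolumn{4}{l}{\text{Structural rules}}\\ \hline
(\mathrm{ref})&&\Rightarrow&u:u\\
(\mathrm{rep})&u:v;\ u:a&\Rightarrow&v:a\\
(\mathrm{ne})&&\Rightarrow&\exists v\,(v:N)\\
(\mathrm{ext})&u:\$N&\Rightarrow&\exists v\,(u:\$M\ \mid\ v:N;\ v:\neg M\ \mid\ v:M;\ v:\neg N)\\
(\mathrm{nest})&u:\$N;\ u:\$M;\ v:N;\ v':M&\Rightarrow&v:M\ \mid\ v':N\\
(\cn N)&&\Rightarrow&\exists M\,(u:\$M)\\
(\cn T)&&\Rightarrow&\exists M\,(u:\$M;\ u:M)\\
(\cn W)&u:\$N&\Rightarrow&u:N\\
(\cn C)&&\Rightarrow&\exists M\,(u:\$M;\ (u,M):u^\ast)\\
(\cn S)&u:\$N;\ v:N;\ v:\alpha&\Rightarrow&\exists M v'\,(u:\$M;\ v':M;\ v':\alpha;\ (u,M):(\alpha\ra v')^\ast)\\
(\cn U)&u:\$N;\ v:N&\Rightarrow&\exists M\,(u':\$M;\ v:M)\\
(\cn A)&u:\$N&\Rightarrow&u':\$N
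\end{array}
\]
\caption{The system $\ND$. Here $\Delta$ is $u$ or $(u,N)$, and $a$ is an atom.}\label{fig:nd}
\end{figure}

Figure~\ref{fig:nd} gives each compound judgement $J$ one or two \emph{clauses} $\forall x\,(H\Rightarrow B)$, where $x$ does not occur in $J$, and where $x$ and $H$ may be absent. Derivations of $\ND$ are built from hypotheses by four kinds of rule.

\begin{enumerate}
\item \textbf{Introduction.} Given a derivation of $B$ for each clause of $J$, infer $J$ and discharge $H$. The variable $x$ must not occur in the other open hypotheses of that derivation.
\item \textbf{Elimination.} From the major premise $J$ and the minor premise $H[y/x]$, infer $B[y/x]$, where $y$ is any variable of the sort of $x$.
\item \textbf{Absurdity.} For atomic $J$, infer $J$ from $\bot$ and discharge $\neg J$.
\item \textbf{Structural rules.} A line $J_1;\dots;J_r\Rightarrow\exists\vec x\,(\mathbf B_1\mid\dots\mid\mathbf B_s)$ is read as follows. Given derivations of $J_1,\dots,J_r$ and, for each $i$, a derivation of $\bot$ from the list $\mathbf B_i$, infer $\bot$ and discharge the lists. The variables $\vec x$ must differ from all other variables of the instance and must not occur in the other open hypotheses.
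\end{enumerate}

The first five structural rules are always present, and each remaining one is present when its condition is in $\CC$. For $\cn U^-$ we take two copies of $(\cn U)$, one with the extra premises $u:\$P$ and $u':P$, the other with $u':\$P$ and $u:P$. For $\cn A^-$ we do the same with $(\cn A)$. There is no rule for $\cn L$. As usual, eigenvariables are renamed when derivations are composed or variables are substituted.

We reserve infinitely many variables of each sort for use inside derivations, among them a world variable $o$. For $\Gamma$ and $\varphi$ without reserved variables, $\Gamma\vdash_\CC\varphi$ means that $o:\varphi$ is derivable from $\{o:\gamma\mid\gamma\in\Gamma\}$.

As an example, we derive $(u,N):\up M$ from $u:\$N$, $u:\$M$, $v:N$ and $v:\neg M$. Assume $v':M$ and $v':\neg N$. Both alternatives of (nest) lead to $\bot$, so absurdity gives $v':N$. An introduction finishes the derivation.

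\section{Soundness and Completeness}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Gamma\vdash_\CC\varphi$, then $\Gamma\models_\CC\varphi$.
\end{theorem}

\begin{proof}
We show by induction on derivations that, in every $\CC$-model, the conclusion is true if the open hypotheses are. Changing $\sigma$ at a variable leaves a $\CC$-model and does not affect the judgements in which that variable is absent.

A compound judgement is true exactly when its clauses hold for all values of their bound variables. This settles introduction and elimination. Absurdity is classically valid. If the premises of a structural rule are true, then some $\mathbf B_i$ is true for suitable values of $\vec x$, by the definition of a model or by the corresponding condition. The induction hypothesis for the $i$th derivation of $\bot$ then shows that the open hypotheses cannot all be true.

Finally, $o$ may be assigned to any world satisfying $\Gamma$.
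\end{proof}

For completeness we first build a model from a maximal consistent set. It need not satisfy $\cn L$ or $\cn S$, so we then extract a finite description of it and build a second model from that description.

\begin{lemma}\label{lem:henkin}
Suppose that $\bot$ is not derivable from a set $\Xi$ of judgements, and that infinitely many variables of each sort are absent from $\Xi$. Then $\Xi$ is true in a model that satisfies $\CC\setminus\{\cn L,\cn S\}$ and in which every world is the value of a variable. If $\cn S\in\CC$, this model satisfies $\cn S$ for every set $X$ that is the extension of a formula.
\end{lemma}

\begin{proof}
Give weight $0$ to atoms and $\bot$, weight $1$ to $\ra$, $\up N$ and $\dn N$, and weight $2$ to labels, and add up over a formula. The judgements in the clauses of $J$ then weigh less than $J$. Below, $\neg B$ is to be omitted when $B$ is $\bot$.

Absurdity extends to compound $J$, by induction on weight. Suppose $\neg J$ yields $\bot$. For a clause of $J$ with $x$ fresh, assume $H$ and $\neg B$. Then $J$ yields $\bot$ by eliminations, so we obtain $\neg J$ and hence $\bot$. The induction hypothesis gives $B$. Having done this for each clause, we introduce $J$.

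List all judgements other than $\bot$ and all instances of structural rules, each infinitely often. We extend $\Xi$ in stages, adding finitely many judgements each time and preserving consistency.
\begin{itemize}
\item At a judgement $J$, add $J$ if this is consistent. Otherwise add $\neg J$ and, if $J$ is compound, add $H[y/x]$ and $\neg B[y/x]$ for one of its clauses and a fresh $y$. Some clause allows this, since otherwise absurdity and introduction would derive $J$.
\item At a structural instance whose premises are already present, add one of its lists $\mathbf B_i$ with fresh variables for $\vec x$. The rule itself shows that some list allows this.
\end{itemize}
The union $\Xi^*$ is consistent and contains $J$ or $\neg J$ for each $J\ne\bot$, so it is closed under derivability.

By (ref) and (rep), the condition $(u:v)\in\Xi^*$ defines an equivalence on world variables, and whether an atomic $u:a$ is in $\Xi^*$ depends only on the class $[u]$ and on $a$. Take the classes as worlds and put
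\begin{gather*}
\sigma(u)=[u],\qquad \sigma(N)=\{[v]\mid (v:N)\in\Xi^*\},\qquad \VV(p)=\{[v]\mid (v:p)\in\Xi^*\},\\
\$([u])=\{\sigma(N)\mid (u:\$N)\in\Xi^*\}.
\end{gather*}
This is a model by (ne) and (nest). An atomic judgement is true iff it belongs to $\Xi^*$; for $u:\$M$ this uses (ext).

The same equivalence follows for compound $J$ by induction on weight. Every world and every neighbourhood is the value of a variable, so $J$ is true iff all the instances of its clauses hold. If $J\in\Xi^*$, they hold by closure under elimination. If $J\notin\Xi^*$, we added a failing instance.

Thus every structural instance with true premises has a true alternative. These instances express the required conditions.
\end{proof}

We turn to the finite descriptions. Fix $\varphi\in\Fn$.

\begin{definition}
Take $\bot$, the subformulas of $\varphi$ in $\Fn$, the variables of $\varphi$ viewed as atoms, and $\$N$ for each $N$ in $\varphi$. These formulas and their negations form $\Sigma_0$.

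If $\CC$ is not uniform, let $\Sigma_1=\Sigma_0$. Otherwise form $\Sigma_1$ by adding $d_j$, $e_j$ and $\neg e_j$ for $1\le j\le k=2|\Sigma_0|^2$, where $d_j$ and $e_j$ are new proposition symbols. Form $\Sigma$ by adding $2|\Sigma_1|^2$ new world variables to $\Sigma_1$, and let $\ell=3|\Sigma|+3$.

A \emph{type} is a set $t\subseteq\Sigma$ that omits $\bot$ and obeys the truth table for each implication in $\Sigma$. If $\CC$ is uniform, it must also contain exactly one $d_j$, with $j=1$ if $\cn U\in\CC$, and no $e_i$ with $i\ne j$. We then call $j$ the \emph{class} of $t$ and write $e(t)=e_j$. A type is \emph{named} if it contains a world variable.
\end{definition}

The size of $\Sigma$ is polynomial in that of $\varphi$, and every type contains $\top$. The symbol $e_j$ will mark the $j$th field, and $d_j$ the worlds that have this field. We write $\tp(w)$ for the set of members of $\Sigma$ true at $w$.

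\begin{definition}
A \emph{profile} is a pair $(I,O)$ of subsets of $\Sigma$. A \emph{background} $g$ gives each world variable $u\in\Sigma$ a type $g(u)$ and each neighbourhood variable $N\in\Sigma$ a profile $g(N)$. For the subformulas $\beta\in\Fw$ of $\varphi$, define $t,(I,O)\Vdash\beta$ by the classical clauses and by
\[
\begin{array}{ll@{\qquad}ll}
\up N:& \$N\in t\text{ and }N\notin O, & \alpha^\ast:& \neg\alpha\notin I,\\
\dn N:& \$N\in t\text{ and }\neg N\notin I, & \alpha^{\out}:& \neg\alpha\notin O,\\
\alpha^u:& u\in I\text{ and }\alpha\in g(u).
\end{array}
\]
A type $t$ \emph{agrees} with a set $\mathcal P$ of profiles, over $g$, if for the formulas of $\Sigma$:
\begin{enumerate}\itemsep0pt
\item[(i)] $\$N\in t$ iff some $(I,O)\in\mathcal P$ has $\neg N\notin I$ and $N\notin O$;
\item[(ii)] $\beta^\circledast\in t$ iff $t,(I,O)\Vdash\beta$ for all $(I,O)\in\mathcal P$;
\item[(iii)] $\beta^N\in t$ iff $t,g(N)\Vdash\beta$.
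\end{enumerate}
\end{definition}

A map $\tau$ from the worlds of a model to types is \emph{correct for} $\alpha$ if $\alpha\in\tau(w)$ is always equivalent to $w\models\alpha$. A \emph{labelling} is such a map that is correct for the atoms $p$, $u$ and $N$ in $\Sigma$. It gives each $S\subseteq\WW$ the profile
\[
\pr(S)=\Bigl(\ \bigcup_{v\in S}\tau(v),\ \bigcup_{v\notin S}\tau(v)\Bigr),
\]
and it induces the background $g(u)=\tau(\sigma(u))$, $g(N)=\pr(\sigma(N))$.

\begin{lemma}\label{lem:truth}
A labelling $\tau$ equals $\tp$ iff every $\tau(w)$ agrees with $\{\pr(S)\mid S\in\$(w)\}$ over the induced background. The same holds with $\Sigma_0$ in place of $\Sigma$, dropping the requirements on $d_j$ and $e_j$.
\end{lemma}

\begin{proof}
If $\pr(S)=(I,O)$, then $S\subseteq\sigma(N)$ iff $\neg N\notin I$, and $\sigma(N)\subseteq S$ iff $N\notin O$. So (i) holds at all worlds iff $\tau$ is correct for the atoms $\$N$.

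Suppose that $\tau$ is correct for all atoms of $\Sigma$ and for the subformulas of $\beta$ in $\Fn$. Comparing the clauses, we have $w,S\models\beta$ iff $\tau(w),\pr(S)\Vdash\beta$. Then (ii) and (iii), taken at all worlds, say exactly that $\tau$ is correct for $\beta^\circledast$ and for $\beta^N$. Both directions follow, by induction on formulas.
\end{proof}

The next definition separates the worlds that must stay unique from those that may be copied. The idea and the word ``court'' come from two-variable logic \cite{GKV}.

\begin{definition}
A \emph{court} is a set $K$ of named types such that each world variable of $\Sigma$ is in exactly one member, and each neighbourhood variable of $\Sigma$ is in at least one. Its background $g_K$ sends $u$ to the member containing $u$, and $N$ to
\[
\Bigl(\bigcup\{s\in K\mid N\in s\},\ \bigcup\{s\in K\mid N\notin s\}\Bigr).
\]
An unnamed type $s$ is \emph{admissible} for $K$ if, for all $\alpha,\alpha'\in s$, possibly equal, at least two members of $K$ contain both $\alpha$ and $\alpha'$.
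\end{definition}

Suppose that the labels used by a labelling are all the members of $K$ together with some admissible types. Then the induced background is $g_K$, as one sees by applying admissibility with $\alpha'=N$ and with $\alpha'=\neg N$.

A system of neighbourhoods will be described by the successive differences of $m$ of its members, followed by the rest of the model. In the $i$th part, the types in $F_i$ stand for single worlds and those in $D_i$ for many worlds.

\begin{definition}\label{def:plan}
Let $K$ be a court, $Q$ a set of admissible types and $t\in K\cup Q$. Consider sets $F_i\subseteq K\cup Q$ and $D_i\subseteq Q$ for $1\le i\le m+1$, where $m\ge0$. Put $A_i=F_i\cup D_i$. For $0\le i\le m$, let $I_i$ be the union of the types in $A_1,\dots,A_i$, and $O_i$ the union of the types in $A_{i+1},\dots,A_{m+1}$. These sets form a \emph{plan for $t$ over $(K,Q)$} if the following hold.
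\begin{enumerate}
\item[(P1)] Each member of $K$ is in exactly one $F_i$, and $A_1,\dots,A_m$ are non-empty.
\item[(P2)] The type $t$ agrees with $\{(I_i,O_i)\mid 1\le i\le m\}$ over $g_K$.
\item[(P3)] For those of $\cn N,\cn T,\cn W,\cn C$ that belong to $\CC$:
\[
\begin{array}{c|l|l}
&\CC\text{ not absolute}&\CC\text{ absolute}\\ \hline
\cn N& m\ge1& m\ge 1\\
\cn T& t\in A_i\text{ for some }i\le m& e(t)\in t\\
\cn W& t\in A_1& e(t)\notin O_1\\
\cn C& F_1=\{t\},\ D_1=\emptyset& |F_1|=1,\ D_1=\emptyset
\end{array}
\]
\item[(P4)] If $\cn S\in\CC$ and $i\le m$, then $|F_i|\le1$ and every type in $D_i$ is a subset of $I_{i-1}$.
\item[(P5)] If $\CC$ is uniform, then $e(t)$ is in every type of $A_1,\dots,A_m$ and in no type of $F_{m+1}$.
\end{enumerate}
The plan is \emph{finitary} if it also satisfies:
\begin{enumerate}
\item[(P6)] If $\cn S\in\CC$ and $i\le m$, then $F_i$ has exactly one member $f_i$, and $O_{i-1}=f_i\cup O_i$. If $\CC$ is uniform, then $e(t)\notin O_m$.
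\end{enumerate}
It is \emph{small} if $m$ and all the $|F_i|$ and $|D_i|$ are at most $\ell$.

A \emph{certificate} for $\varphi$ consists of a court $K$ with $\varphi\in\bigcup K$, a set $Q$ of admissible types, and a small plan over $(K,Q)$ for each $t\in K\cup Q$. If $\CC$ is absolute, types of the same class must have the same plan. A certificate is \emph{finitary} if its plans are.
\end{definition}

A \emph{weak $\CC$-model} for $\varphi$ is a model that satisfies $\CC\setminus\{\cn L,\cn S\}$ and, if $\cn S\in\CC$, satisfies $\cn S$ for all finite unions of singletons and extensions of members of $\Sigma_0$. Every $\CC$-model is a weak $\CC$-model. So is the model of Lemma~\ref{lem:henkin}, where each such union is the extension of a disjunction.

\begin{lemma}\label{lem:prepare}
If $\varphi$ is satisfiable in a weak $\CC$-model, then it is satisfiable in one where every $\tp(w)$ is a type and:
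\begin{enumerate}\itemsep0pt
\item[(a)] if $\CC$ is uniform, $E(w)$ is the extension of $e(\tp(w))$; if $\CC$ is absolute, worlds of the same class have the same neighbourhoods;
\item[(b)] the named types that occur form a court $K$ with $\varphi\in\bigcup K$, and the other types that occur are admissible.
\end{enumerate}
If the first model is a finite $\CC$-model, so is the second.
\end{lemma}

\begin{proof}
(a) Suppose $\CC$ is uniform. Then distinct fields are disjoint. For all $\alpha,\alpha'\in\Sigma_0$ that hold together somewhere, choose such a world $x_{\alpha,\alpha'}$. If $x_{\alpha,\alpha}$ lies in a field and $\alpha$ holds somewhere outside that field, choose such a world $y_\alpha$. Let $X$ be the set of chosen worlds, so $|X|\le k$, and put
\[
\WW'=X\cup\bigcup_{x\in X}E(x).
\]
For $w\in\WW'$ the field $E(w)$ is one of the $E(x)$ with $x\in X$. Hence $\$$ restricts to $\WW'$. Restrict $\VV$ as well, and replace $\sigma(N)$ by $\sigma(N)\cap\WW'$ for $N$ in $\varphi$. This set contains $x_{N,N}$, and $\sigma(u)=x_{u,u}\in\WW'$ for $u$ in $\varphi$. Reassign the other variables arbitrarily.

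Label $\WW'$ with the old $\Sigma_0$-types. The worlds $x_{\alpha,N}$ and $x_{\alpha,\neg N}$ ensure that the background is unchanged. So is the profile of each $S\in\$(w)$ with $w\in\WW'$. Indeed, an $\alpha$-world in $E(w)$ has been kept, and if there was an $\alpha$-world outside $E(w)$, then $x_{\alpha,\alpha}$ or $y_\alpha$ is one. By Lemma~\ref{lem:truth}, the truth values of $\Sigma_0$ are preserved. The conditions on $\$$, including the restricted form of $\cn S$, pass to $\WW'$.

List the distinct fields of $\WW'$ as $E_1,\dots,E_{k'}$, where $k'\le k$. Make $e_j$ true exactly on $E_j$, and $d_j$ true exactly at the worlds with field $E_j$. For $j>k'$ make both false. By $\cn U^-$, $e_j$ implies $d_j$, and under $\cn U$ we have $k'=1$. Under $\cn A^-$, all worlds with field $E_j$ have the system $\$(v)$ for any $v\in E_j$, or the empty system if $E_j=\emptyset$.

(b) Allot two of the new world variables to each pair $\alpha,\alpha'\in\Sigma_1$. Use them to name two distinct worlds satisfying both formulas, or the only such world if there is just one. Assign unused variables arbitrarily. Distinct named worlds have distinct types. If an unnamed world satisfies $\alpha$ and $\alpha'$, then so do two named worlds, which gives admissibility. The pairs $\varphi,\varphi$ and $N,N$ give the remaining requirements on $K$.
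\end{proof}

\begin{lemma}\label{lem:extract}
If $\varphi$ is satisfiable in a weak $\CC$-model, it has a certificate. If it is satisfiable in a finite $\CC$-model, it has a finitary certificate. If $\CC$ is absolute, these certificates can be taken of polynomial size.
\end{lemma}

\begin{proof}
Take the model and court of Lemma~\ref{lem:prepare}, with the labelling $\tp$, and let $Q$ be the set of unnamed types that occur. Fix a world $w$ of type $t$. We construct a plan for $t$.

\emph{Choice of neighbourhoods.} Along $\$(w)$, the first component of the profile increases and the second decreases. So there are at most $2|\Sigma|+1$ profiles. Choose one neighbourhood for each, taking the least one in the finite case. Also choose a neighbourhood containing $w$ if $\cn T\in\CC$, and choose $\{w\}$ if $\cn C\in\CC$.

Let $G_1\subsetneq\dots\subsetneq G_c$ be the distinct first components, let $G_0=\emptyset$, and let $X_h$ be the set of worlds satisfying some member of $G_h\setminus G_{h-1}$. If $\cn S\in\CC$, choose in addition, for each $h$, a neighbourhood meeting $X_h$ exactly once. The restricted form of $\cn S$ suffices for this. We have $X_1=\WW$, the extension of $\top$. For $h\ge2$ none of $d_j,e_j,\neg e_j$ is in $G_h\setminus G_{h-1}$, since all worlds of $E(w)$ agree on these formulas.

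Let $S_1\subsetneq\dots\subsetneq S_m$ be the chosen neighbourhoods, so $m\le\ell$. Put $S_0=\emptyset$, $S_{m+1}=\WW$ and $R_i=S_i\setminus S_{i-1}$. We will let $A_i$ be the set of types occurring in $R_i$. Then $(I_i,O_i)=\pr(S_i)$, and (P2) follows from Lemma~\ref{lem:truth}.

\emph{Division of $A_i$.} Suppose first that $\cn S\notin\CC$ or $i=m+1$. Put the named types of $R_i$ in $F_i$ and the others in $D_i$, except that $F_1=\{t\}$ and $D_1=\emptyset$ if $\cn C\in\CC$.

Suppose now that $\cn S\in\CC$ and $i\le m$. We single out at most one world $x_i\in R_i$, so that the types of all other worlds of $R_i$ are subsets of $I_{i-1}$.
\begin{itemize}
\item In the general case, no $x_i$ is needed if $I_i=I_{i-1}$. Otherwise $(I_{i-1},I_i)=(G_{h-1},G_h)$ for some $h$. Then $S_i$ is the first chosen neighbourhood meeting $X_h$, so it meets $X_h$ in one world, which we take as $x_i$.
\item In the finite case, the least neighbourhood is a singleton and consecutive neighbourhoods differ by one world, as we see by applying $\cn S$ to their difference. Let $x_i$ be the last world added to $S_i$. For $i=1$ we have $S_1=\{x_1\}$. For $i\geq2$, the set $S_i\setminus\{x_i\}$ is a neighbourhood. The least neighbourhood with its profile was chosen, and $S_{i-1}$ lies between the two. So $\pr(S_i\setminus\{x_i\})=(I_{i-1},O_{i-1})$ for every $i\le m$. This gives the required inclusion, and also $O_{i-1}=\tp(x_i)\cup O_i$.
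\end{itemize}
Let $F_i=\{\tp(x_i)\}$, or $F_i=\emptyset$ if there is no $x_i$, and let $D_i$ consist of the types of the other worlds of $R_i$. These are unnamed, since a variable in $I_{i-1}$ names a world of $S_{i-1}$.

\emph{Verification.} Conditions (P1) and (P4) hold by construction. So does (P3) if $\CC$ is not absolute. If $\CC$ is absolute, the rows for $\cn N$ and $\cn C$ again hold by construction, and $\cn T$ gives $e(t)\in t$. Under $\cn W$, each $v\in E(w)$ belongs to $S_1\in\$(w)=\$(v)$, so $e(t)\notin O_1$.

For (P5), we have $S_m\subseteq E(w)$. A named world of $E(w)$ lies in some neighbourhood, whose profile is represented among the $S_i$, so it lies in $S_m$. In the finite uniform case $E(w)$ is empty or is itself a neighbourhood, and therefore $e(t)\notin O_m$. This completes (P6).

To make the plan small, keep in each $D_i$ at most $|\Sigma|+1$ types with the same union, retaining $t$ if it is there. All conditions are preserved.

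If $\CC$ is absolute, carry out the construction for one world of each class that occurs. By Lemma~\ref{lem:prepare}(a) and Lemma~\ref{lem:truth}, the result is a plan for every type of that class in $K\cup Q$. Then delete from $Q$ the types that appear in none of these at most $k$ plans.
\end{proof}

A small plan mentions few types, whereas a system of neighbourhoods has to place every world of the model. The next lemma supplies the missing places. It rests on the fact that finitely many pairwise intersecting intervals of a line have a common point, which is why admissibility only concerns pairs of formulas.

\begin{lemma}\label{lem:insert}
Given a plan for $t$ over $(K,Q)$ and a type $s\in Q$, we can add $s$ to some $D_j$ so that no $I_i$ or $O_i$ changes and the result is a plan for $t$. A finitary plan stays finitary. The index $j$ does not depend on $t$.
\end{lemma}

\begin{proof}
By admissibility and (P1), $s\subseteq\bigcup K\subseteq O_0$. Let $j$ be the least index in $\{1,\dots,m\}$ with $s\not\subseteq O_j$, or $j=m+1$ if there is none. Adding $s$ to $D_j$ changes no $O_i$, because $s\subseteq O_i$ for $i<j$. If $j=m+1$, it changes no $I_i$ either, and all conditions are preserved.

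Suppose $j\le m$, and choose $\alpha\in s\setminus O_j$. For each $\alpha'\in s$, two distinct members of $K$ contain both $\alpha$ and $\alpha'$. Since $\alpha\notin O_j$, both are in $F_1\cup\dots\cup F_j$. Hence $s\subseteq I_j$, and no $I_i$ changes.

If $|F_j|\le1$, one of those two members is in an earlier $F_i$. In that case $s\subseteq I_{j-1}$ and $j\ge2$. This preserves (P4) and the row for $\cn C$ in (P3). If $\CC$ is uniform, (P5) gives $\neg e(t)\notin I_j$, so $e(t)\in s$ and (P5) is preserved. The remaining conditions are unaffected.
\end{proof}

\begin{lemma}\label{lem:realize}
If $\varphi$ has a certificate, it is satisfiable in a $\CC$-model. If it has a finitary certificate, it is satisfiable in a $\CC$-model with $2^{O(|\varphi|)}$ worlds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:insert}, enlarge the plans so that in each of them every $s\in Q$ is in some $D_i$. Let
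\[
\WW=K\cup(Q\times\mathbb N),\qquad\text{or}\qquad \WW=K\cup(Q\times\{1,\dots,2\ell+2\})\ \text{ in the finitary case.}
\]
There are at most $2k\cdot2^{|\Sigma_0|}$ unnamed types, which gives the size bound. Put $\tau(t)=t$ for $t\in K$ and $\tau(s,n)=s$. Define $\VV$ and $\sigma$ so that $\tau$ is a labelling. This is possible because $K$ is a court, and the induced background is $g_K$.

\emph{The neighbourhoods.} Fix $w$, let $t=\tau(w)$, and take the plan of $t$. Partition $\WW$ into sets $R_i^F$ and $R_i^D$, for $1\le i\le m+1$, as follows. The set $R_i^F$ consists of one world of each type in $F_i$. The set $R_i^D$ consists of infinitely many worlds of each type in $D_i$, or at least one in the finitary case. There are enough copies, and all can be used because each $s\in Q$ is in some $D_i$. Put $R_i=R_i^F\cup R_i^D$ and $S_i=R_1\cup\dots\cup R_i$.

If $\CC$ is not absolute, permute the copies of $t$ so that $w\in S_m$ when $\cn T\in\CC$, and $w\in S_1$ when $\cn W\in\CC$. Condition (P3) allows this. If $\CC$ is absolute, make all choices, here and below, identically for the worlds of one class.

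Let $\$(w)$ consist of the following sets, where enumerations have length at most $\omega$:
\begin{enumerate}\itemsep0pt
\item[(1)] $S_1,\dots,S_m$;
\item[(2)] if $\cn S\in\CC$, the sets $S_{i-1}\cup Z$ for $i\le m$, where $Z$ is a non-empty finite initial segment of a fixed enumeration of $R_i^D$;
\item[(3)] if $\CC$ is uniform, the sets $S_m\cup Z$, where $Z$ is a non-empty finite initial segment of a fixed enumeration of $Y=\{v\in R_{m+1}\mid e(t)\in\tau(v)\}$.
\end{enumerate}

\emph{The profiles.} Clearly $\pr(S_i)=(I_i,O_i)$. A set of kind (2) has first component $I_{i-1}$ by (P4). In particular $i\ge2$, as $I_0=\emptyset$. Its second component is $O_{i-1}$. In the infinite case this is because every label in $Z$ still occurs in $R_i^D\setminus Z$. In the finitary case it is because $O_{i-1}=f_i\cup O_i$.

Sets of kind (3) do not arise in the finitary case, by (P6). In the infinite case, (P5) gives $Y\subseteq R_{m+1}^D$. Let $s$ label a world of $Y$, and let $\alpha\in s$. Some member of $K$ contains both $\alpha$ and $e(t)$, and by (P5) it is in $F_1\cup\dots\cup F_m$. Hence $s\subseteq I_m$ and $m\ge1$. Every label in $Z$ still occurs in $Y\setminus Z$, so the profile of $S_m\cup Z$ is $(I_m,O_m)$.

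The profiles of the members of $\$(w)$ are thus exactly those in (P2). By Lemma~\ref{lem:truth}, $\tau=\tp$, and so $\varphi$ holds at a member of $K$.

\emph{The conditions.} Each $\$(w)$ is a family of non-empty sets, well-ordered by inclusion, with least member $S_1$ if $m\geq1$. This gives $\cn L$. If $\cn S\in\CC$, each neighbourhood adds at most one world to the union of the smaller ones. The least neighbourhood meeting a set therefore meets it exactly once.

If $\CC$ is uniform, $E(w)$ is the extension of $e(t)$, and all its worlds have the class of $t$. This gives $\cn U^-$, and also $\cn A^-$ in the absolute case. If $\cn U\in\CC$ there is only one class, which gives the global versions.

Finally, consider those of $\cn N,\cn T,\cn W,\cn C$ that are in $\CC$. If $\CC$ is not absolute, they follow from (P3) and the placement of $w$. If $\CC$ is absolute, the four rows of (P3) give in turn $\$(w)\ne\emptyset$, $w\in E(w)$, $E(w)=S_1$ and $|S_1|=1$, which suffices.
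\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Suppose that $\Gamma$ is finite or that $\cn L\notin\CC$. If $\Gamma\models_\CC\varphi$, then $\Gamma\vdash_\CC\varphi$.
\end{theorem}

\begin{proof}
If $\Gamma\not\vdash_\CC\varphi$, then $\{o:\gamma\mid\gamma\in\Gamma\}\cup\{o:\neg\varphi\}$ is consistent, by the extended absurdity rule. It is true in the model of Lemma~\ref{lem:henkin}. If $\cn L\notin\CC$, then $\cn S\notin\CC$, and this is a $\CC$-model. If $\Gamma$ is finite, it is a weak $\CC$-model for $\bigwedge\Gamma\wedge\neg\varphi$. Lemmas~\ref{lem:extract} and~\ref{lem:realize} then give a $\CC$-model of that formula.
\end{proof}

The restriction on $\Gamma$ cannot be removed in general. Let $\CC$ contain $\cn L$ and not be absolute, and let $\Gamma=\{(p_{i+1}^\bullet\wedge\neg(p_i^\bullet))^\circledcirc\mid i\in\mathbb N\}$. Each finite subset of $\Gamma$ is satisfiable in a list structure. But where all of $\Gamma$ holds, no least neighbourhood meets $\bigcup_i\VV(p_i)$. Hence no sound system with finite derivations is complete for arbitrary premises over such a class.

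\section{Normalization, Decidability, Complexity}

A \emph{detour} is an elimination whose major premise is the conclusion of an introduction. To reduce it, take the derivation of $B$ for the clause being eliminated, substitute $y$ for $x$, and replace the discharged hypotheses by the derivation of the minor premise. A derivation without detours is \emph{normal}. No permutative reductions are needed, because absurdity and the structural rules never conclude a compound judgement.

\begin{theorem}[Normalization]\label{thm:norm}
Every sequence of reductions of a derivation of $\ND$ terminates. In a normal derivation, every formula is a subformula of the conclusion, of an open hypothesis, of a negated atom, or of a formula displayed in one of the instances of $(\cn C)$ or $(\cn S)$ that it uses.
\end{theorem}

\begin{proof}
We translate into the simply typed $\lambda$-calculus with products and constants, which is strongly normalizing \cite{GLT}. Atomic judgements and $\bot$ receive the base type $\iota$. A compound judgement receives the product, over its clauses, of the function types from the type of $H$ to that of $B$, with $\iota$ in place of an absent $H$. These types are invariant under substitution of variables.

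A hypothesis becomes a variable. An introduction becomes an abstraction or a pair of abstractions. An elimination becomes an application, preceded by a projection if there are two clauses; the argument is a constant if $H$ is absent. Any other rule becomes a constant applied to the terms of its subderivations, with the discharged hypotheses abstracted. Reducing a detour performs at least one reduction on the term, so every sequence terminates.

Now fix a normal derivation, and let $\Phi$ be the set of formulas allowed by the statement. If the formula of $J$ is in $\Phi$, so are those in the instances of its clauses. We show by induction that a subderivation whose conclusion and open hypotheses are in $\Phi$ lies entirely in $\Phi$.

If its last rule is not an elimination, the premises and the discharged hypotheses of that rule are in $\Phi$, and the induction hypothesis applies. Otherwise follow the major premises upwards. They are compound and none is the conclusion of an introduction, so we pass only through eliminations and arrive at an open hypothesis. All these major premises, and hence the corresponding minor premises, are in $\Phi$. The induction hypothesis applies to the derivations of the minor premises.
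\end{proof}

\begin{lemma}\label{lem:upper}
Satisfiability of \PUCp{} formulas in $\CC$-models is in EXPTIME, and it is in NP if $\CC$ is absolute. The same holds for finite $\CC$-models.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:extract} and~\ref{lem:realize}, we have to decide whether $\varphi$ has a certificate, or a finitary one. If $\CC$ is absolute, guess one of polynomial size and check Definition~\ref{def:plan} in polynomial time.

Otherwise use type elimination \cite{Pratt}. For each court $K$ with $\varphi\in\bigcup K$, start with the set $Q$ of all admissible types. Repeatedly delete from $Q$ a type that has no small plan over $(K,Q)$. When no deletion is possible, accept if every member of $K$ has a small plan. For finite satisfiability, consider finitary plans only.

Acceptance yields a certificate. Conversely, a plan remains a plan when $Q$ is enlarged, so no type of a certificate with court $K$ is ever deleted, and the procedure accepts. Types, courts and small plans have descriptions of polynomial length. They can therefore all be enumerated and checked in exponential time, and there are at most $2^{|\Sigma|}$ deletions for each court.
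\end{proof}

For the lower bound we use the following known result \cite{Spaan}, \cite[Chapter 5]{BHLS}. Given formulas $\gamma,\delta$ of the modal language with one box, it is EXPTIME-hard to decide whether some Kripke model makes $\gamma$ true everywhere and $\delta$ true somewhere. If such a model exists, a finite one does.

\begin{lemma}\label{lem:lower}
Let $\CC$ not be absolute. Satisfiability and finite satisfiability in $\CC$-models are EXPTIME-hard for PUC formulas with one neighbourhood variable and no world variable. If $\CC$ is also uniform, they are EXPTIME-hard for sentences.
\end{lemma}

\begin{proof}
By introducing proposition symbols for subformulas and adding their definitions to $\gamma$, we may assume that $\delta$ is a proposition symbol and that $\gamma$ has no nested boxes. Let $q$ and $z$ be new symbols. Obtain $\gamma^\dagger$ from $\gamma$ by replacing each $\Box\theta$ with
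\[
\bigl(q\ra(\neg(z^\bullet)\ra(\neg q\ra\theta)^\ast)^\circledast\bigr)\wedge
\bigl(\neg q\ra(\neg(z^\bullet)\ra(q\ra\theta)^\ast)^\circledast\bigr).
\]
In any model, put $wRv$ if $w$ and $v$ differ on $q$ and $v$ lies in a neighbourhood of $w$ containing no $z$-world. The displayed formula says that $\theta$ holds at all $R$-successors. Let
\begin{align*}
\varphi_1&=\bigl(\neg z\ra(\gamma^\dagger\wedge(\dn N)^\circledast)\bigr)^{\ast,N}\wedge(\neg z\wedge\delta)^{\bullet,N},\\
\varphi_2&=(\neg z\ra\gamma^\dagger)^{\ast,\circledast}\wedge(\neg z\wedge\delta)^{\bullet,\circledcirc}.
\end{align*}

If $\varphi_1$ holds somewhere in a model, let $X$ be the set of $\neg z$-worlds in $\sigma(N)$. Their neighbourhoods are included in $\sigma(N)$, so $X$ is closed under $R$. If $\varphi_2$ holds at $w$ in a model satisfying $\cn U^-$, let $X$ be the set of $\neg z$-worlds in $E(w)$, which is again closed under $R$. In both cases $(X,R)$ makes $\gamma$ true everywhere and $\delta$ true somewhere.

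Conversely, take a finite Kripke model of this kind, with domain $X$. Let $\WW=(X\times\{0,1\})\cup\{z_0\}$. Make $z$ true only at $z_0$ and $q$ true exactly on $X\times\{1\}$, and let $(x,b)$ inherit the other symbols from $x$. Form a list structure in which the list of $(x,b)$ begins with $(x,b)$, continues with the $(y,1-b)$ for the successors $y$ of $x$, and has $z_0$ next. Let $\sigma(N)=\WW$, which is a neighbourhood of every world.

This is a finite $\CC$-model. The $R$-successors of $(x,b)$ are exactly the listed worlds $(y,1-b)$, so $\gamma^\dagger$ holds at every $\neg z$-world. Hence $\varphi_1$ and $\varphi_2$ both hold.
\end{proof}

\begin{theorem}[Decidability and complexity]\label{thm:main}
For both PUC and \PUCp, satisfiability in $\CC$-models is NP-complete if $\CC$ is absolute, and EXPTIME-complete otherwise. The same holds for satisfiability in finite $\CC$-models.
\end{theorem}

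\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give everything except NP-hardness. That follows from propositional satisfiability \cite{Cook}, since a single world $w$ with $\$(w)=\{\{w\}\}$ satisfies all ten conditions.
\end{proof}

The two problems in the theorem do not always coincide.

\begin{corollary}
If $\CC$ is not uniform and $\cn S\notin\CC$, every \PUCp{} formula $\varphi$ satisfiable in a $\CC$-model is satisfiable in one with $2^{O(|\varphi|)}$ worlds. If $\CC$ is uniform and not absolute, some PUC formula is satisfiable in a $\CC$-model but in no finite one.
\end{corollary}

\begin{proof}
In the first case (P6) is vacuous, so Lemmas~\ref{lem:extract} and~\ref{lem:realize} apply. For the second, consider
\[
(\dn N)^\circledast\wedge\bigl(\neg((\dn N)^N)\bigr)^{\bullet,\circledcirc}.
\]
At $w$ it says that $\sigma(N)$ is the largest neighbourhood of $w$ and is not a neighbourhood of some $v\in E(w)$. Under $\cn U^-$ we have $E(v)=\sigma(N)$. In a finite model a non-empty field $E(v)$ belongs to $\$(v)$, so the formula has no finite $\CC$-model.

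Now take $\WW=\sigma(N)=\mathbb N$. Give each $w$ the non-empty finite initial segments of an enumeration of $\mathbb N$ starting with $w$, and give the world $0$ the further neighbourhood $\mathbb N$. This model satisfies $\cn C$, $\cn S$ and $\cn U$, and the formula holds at $0$.
\end{proof}

\section{Counterfactual logics}

As observed in \cite{PUC}, Lewis's comparative possibility $\alpha\preccurlyeq\alpha'$ is expressed by $((\alpha')^\bullet\ra\alpha^\bullet)^\circledast$. It compares the nearest worlds of two kinds. In \PUCp{} we can also constrain the farthest ones: $((\alpha')^\bullet\ra(\neg\alpha)^{\out})^\circledast$ says that every $\alpha$-world is at least as close as every $\alpha'$-world.

The formula $(\alpha^{\ast}\wedge\alpha^{\out})^N$ says that $\alpha$ holds at all worlds. Applied to $u\ra\alpha$, it gives the satisfaction operator of hybrid logic. Thus \PUCp{} contains Lewis's language enriched with nominals, satisfaction operators and global assumptions.

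It remains to show that, without uniformity, the neighbourhood variables account for the exponential time in PUC.

\begin{lemma}\label{lem:pspace}
Let $\CC$ not be uniform. For PUC formulas without neighbourhood variables, satisfiability and finite satisfiability in $\CC$-models coincide and are in PSPACE.
\end{lemma}

\begin{proof}
Take types, courts and profiles over $\Sigma_0$. The second components of profiles now play no role. Fix a court $K$, and consider only types that are unnamed or in $K$.

An \emph{outline} for $t$ is a sequence $F_1,\dots,F_m$ of non-empty sets of types, with $m\le|\Sigma_0|+1$ and $|F_i|\le|\Sigma_0|$, such that:
\begin{itemize}\itemsep0pt
\item no named type is in two of the sets;
\item (P2) and (P3) hold, taking $F_{m+1}$ and all the $D_i$ empty;
\item every $F_i$ is a singleton if $\cn S\in\CC$.
\end{itemize}
Call every type \emph{$0$-good}. Call $t$ \emph{$(d+1)$-good} if it has an outline whose unnamed types are all $d$-good. With $n=|\varphi|$, we accept if there are a court $K$ and a type $t_0\ni\varphi$ such that $t_0$ and all members of $K$ are $n$-good. By guessing outlines and branching universally on their types, this is decided in alternating polynomial time, which equals PSPACE \cite{CKS}.

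Suppose $\varphi$ has a $\CC$-model, and let $K$ consist of its named types. It suffices to give each $t=\tp(w)$ an outline made of types that occur in the model. Let $G_1\subsetneq\dots\subsetneq G_c$ be the first components of the profiles in $\$(w)$, and let $G_0=\emptyset$. Choose $S_i\in\$(w)$ with first component $G_i$, taking the least one under $\cn S$ and taking $S_1=\{w\}$ under $\cn C$. For each member of $G_i\setminus G_{i-1}$ choose a witness in $S_i$, taking $w$ for $\top$ under $\cn W$. Let $F_i$ be the set of their types.

Witnesses for different indices are distinct. Under $\cn S$ there is only one for each $i$, because $S_i$ is the least neighbourhood containing any such witness. If $\cn T\in\CC$ and $t$ is in no $F_i$, append $\{t\}$; this adds no first component, since $t\subseteq G_c$. We have obtained an outline.

Conversely, suppose we accept. Start with one world for each type in $K\cup\{t_0\}$, and give these worlds height $n$. For a world $w$ of height $d+1$ and label $t$, take an outline showing that $t$ is $(d+1)$-good. Represent each named type in it by its initial world, and the occurrence of $t$ required by (P3), if any, by $w$. Represent each other occurrence of a type by a new world of height $d$. Let the $i$th neighbourhood of $w$ consist of the representatives for $F_1,\dots,F_i$. For $w$ of height $0$, put $\$(w)=\{\{w\}\}$. Read $\VV$ and $\sigma$ from the labels.

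This is a finite $\CC$-model. Height drops by at most one from a world to the members of its neighbourhoods, and named worlds have height $n$. The induction of Lemma~\ref{lem:truth} therefore shows that a formula of $\Sigma_0$ with at most $d$ nested labels $\circledast$ is true at a world of height at least $d$ iff it is in its label. So $\varphi$ holds at the initial world for $t_0$.
\end{proof}

\begin{theorem}\label{thm:frag}
For PUC formulas without neighbourhood variables, and also for sentences, satisfiability in $\CC$-models is NP-complete if $\CC$ is absolute, EXPTIME-complete if $\CC$ is uniform and not absolute, and PSPACE-complete if $\CC$ is not uniform. The same holds for finite $\CC$-models.
\end{theorem}

\begin{proof}
After Lemmas~\ref{lem:upper}, \ref{lem:lower} and~\ref{lem:pspace} and the proof of Theorem~\ref{thm:main}, only PSPACE-hardness remains. Ladner's reduction \cite{Ladner}, \cite[Section 6.7]{BRV} maps quantified Boolean formulas to modal formulas in polynomial time. True formulas go to formulas satisfiable in a finite reflexive Kripke model, and false ones to formulas satisfiable in no Kripke model.

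Translate $\Box\alpha$ as $\alpha^{\ast,\circledast}$, which is the box of the relation $v\in E(w)$. Every model of the translation thus yields a Kripke model of the original. Every finite reflexive Kripke model arises in this way from a model satisfying $\cn C$ and $\cn S$: list the successors of $w$ starting with $w$, and take the non-empty initial segments.
\end{proof}

\section{Related Works}

The language PUC and its semantics are due to Fernandes, Haeusler and Pereira \cite{PUC}. The closest complexity results are those of Friedman and Halpern \cite{FH}, who found the division into NP, PSPACE and EXPTIME for the ordinary conditional language. Theorem~\ref{thm:frag} is a modest extension of their classification. Theorem~\ref{thm:main} shows that one named neighbourhood raises the PSPACE cases to EXPTIME, and that the further resources of \PUCp{} cost nothing more.

Sano \cite{Sano} added names for worlds to Lewis's logic and proved completeness and decidability. Coalgebraic methods give general PSPACE bounds for logics with nominals \cite{MPS}, and EXPTIME bounds with global assumptions \cite{SPK}. Instantial neighbourhood logic \cite{INL} describes the kinds of world found inside a neighbourhood, much as PUC sentences do. The formulas $\up N$ and $\alpha^{\out}$ differ from the modalities of these works in that they depend on the worlds missing from a neighbourhood. We know of no earlier complexity classification for Lewis's models with these operators.

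Quantification over inaccessible worlds goes back to Humberstone \cite{Humberstone}, and Boutilier \cite{Boutilier} used it for conditionals over a single ordering. Lutz and Sattler \cite{LS} proved EXPTIME-completeness for multimodal logic with complemented relations, where global constraints are also controlled through pairs of formulas. In our setting each world carries its own ordering of the model, and centering and Stalnaker's Assumption can force a formula to hold at only one world. We handle this by combining type elimination \cite{Pratt} with a court in the style of Gr\"adel, Kolaitis and Vardi \cite{GKV}. Lemma~\ref{lem:insert} is what allows the court to have polynomial size.

The proof-theoretic techniques we use are established ones. Restricting absurdity to atoms is due to Prawitz \cite{Prawitz}, and the form of the structural rules to Simpson \cite{Simpson}. Labelled sequent calculi for conditional logics were given by Negri and Sbardolini \cite{NS} and, with world and neighbourhood labels like ours, by Girlando, Negri and Olivetti \cite{GNO}. Lellmann and Pattinson \cite{LP} gave unlabelled calculi for Lewis's logics, and Poggiolesi \cite{Poggiolesi} gave natural deduction calculi for counterfactual logics. What we add is completeness for the larger language, in particular for $\cn L$ and $\cn S$ imposed on all sets of worlds.

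\section*{Conclusions}

The variables of PUC-Logic can be kept in the language under every combination of the ten conditions of Section~\ref{sec:lewis}. Each resulting logic has a sound and strongly normalizing natural deduction system in the extended language. The system is complete for finite sets of premises, and for all sets in the absence of $\cn L$ and $\cn S$.

Satisfiability and finite satisfiability are NP-complete with absoluteness and EXPTIME-complete without it. The same certificates give these upper bounds and completeness under $\cn L$ and $\cn S$, and they apply even where the finite model property fails.

\begin{thebibliography}{99}\small

\bibitem{BHLS} Baader, F., Horrocks, I., Lutz, C., Sattler, U., ``An Introduction to Description Logic'', Cambridge University Press, 2017.

\bibitem{INL} van Benthem, J., Bezhanishvili, N., Enqvist, S., Yu, J., ``Instantial neighbourhood logic'', Review of Symbolic Logic 10, 2017.

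\bibitem{BRV} Blackburn, P., de Rijke, M., Venema, Y., ``Modal Logic'', Cambridge University Press, 2001.

\bibitem{Boutilier} Boutilier, C., ``Conditional logics of normality: a modal approach'', Artificial Intelligence 68, 1994.

\bibitem{CKS} Chandra, A. K., Kozen, D. C., Stockmeyer, L. J., ``Alternation'', Journal of the ACM 28, 1981.

\bibitem{Cook} Cook, S. A., ``The complexity of theorem-proving procedures'', Proceedings of STOC, 1971.

\bibitem{PUC} Fernandes, R. Q. A., Haeusler, E. H., Pereira, L. C., ``PUC-Logic'', arXiv:1402.1535, 2014.

\bibitem{FH} Friedman, N., Halpern, J. Y., ``On the complexity of conditional logics'', Proceedings of KR, pp.~202--213, 1994.

\bibitem{GLT} Girard, J.-Y., Lafont, Y., Taylor, P., ``Proofs and Types'', Cambridge University Press, 1989.

\bibitem{GNO} Girlando, M., Negri, S., Olivetti, N., ``Uniform labelled calculi for preferential conditional logics based on neighbourhood semantics'', Journal of Logic and Computation 31, 2021; arXiv:2002.05958.

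\bibitem{GKV} Gr\"adel, E., Kolaitis, P. G., Vardi, M. Y., ``On the decision problem for two-variable first-order logic'', Bulletin of Symbolic Logic 3, 1997.

\bibitem{Humberstone} Humberstone, I. L., ``Inaccessible worlds'', Notre Dame Journal of Formal Logic 24, 1983.

\bibitem{Ladner} Ladner, R. E., ``The computational complexity of provability in systems of modal propositional logic'', SIAM Journal on Computing 6, 1977.

\bibitem{LP} Lellmann, B., Pattinson, D., ``Sequent systems for Lewis' conditional logics'', Proceedings of JELIA, 2012.

\bibitem{Lewis} Lewis, D. K., ``Counterfactuals'', Blackwell, 1973.

\bibitem{LS} Lutz, C., Sattler, U., ``The complexity of reasoning with Boolean modal logics'', Advances in Modal Logic 3, 2002.

\bibitem{MPS} Myers, R., Pattinson, D., Schr\"oder, L., ``Coalgebraic hybrid logic'', Proceedings of FoSSaCS, 2009.

\bibitem{NS} Negri, S., Sbardolini, G., ``Proof analysis for Lewis counterfactuals'', Review of Symbolic Logic 9, 2016.

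\bibitem{Poggiolesi} Poggiolesi, F., ``Natural deduction calculi and sequent calculi for counterfactual logics'', Studia Logica 104, 2016.

\bibitem{Pratt} Pratt, V. R., ``Models of program logics'', Proceedings of FOCS, 1979.

\bibitem{Prawitz} Prawitz, D., ``Natural Deduction: A Proof-Theoretical Study'', Almqvist \& Wiksell, 1965.

\bibitem{Sano} Sano, K., ``Hybrid counterfactual logics'', Journal of Logic, Language and Information 18, pp.~515--539, 2009.

\bibitem{SPK} Schr\"oder, L., Pattinson, D., Kupke, C., ``Nominals for everyone'', Proceedings of IJCAI, 2009.

\bibitem{Simpson} Simpson, A. K., ``The Proof Theory and Semantics of Intuitionistic Modal Logic'', PhD thesis, University of Edinburgh, 1994.

\bibitem{Spaan} Spaan, E., ``Complexity of Modal Logics'', PhD thesis, University of Amsterdam, 1993.

\end{thebibliography}
\end{document}
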